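# Compressive recovery of low-rank plus sparse tensors without incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of an $n\times n\times n_3$ tensor from Haar-random linear measurements when it is the sum of a tensor of tubal rank $r$ and a sparse tensor. Known efficient methods with exact recovery guarantees assume that the low-rank part is incoherent. We give a randomized polynomial-time algorithm that recovers the sum, to any prescribed accuracy, with no assumption on the low-rank part except its rank and no assumption on the error values. Up to a power of $\log(nn_3)$, it needs $rn_3(n+s)$ measurements if the errors occupy $s$ arbitrary tubes. If each entry is corrupted independently with probability $\rho$, and $\rho rn_3\le c/\log^2(nn_3)$, it needs $rnn_3+\rho n^2n_3$ measurements up to such a factor. The second bound is optimal up to logarithms, and so is the first when $r$ is polylogarithmic or $s=O(n)$. One draw of the measurements serves the whole class, and adversarial noise is amplified by at most a numerical constant. The theorem concerns the sum, since without incoherence the two components need not be identifiable.

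## 1. INTRODUCTION

Principal Component Pursuit (PCP) separates a low-rank matrix from sparse errors by convex optimization [2]. It has been extended to compressive measurements [3], to third order tensors through the t-SVD [4], [5], and to both at once by Sun, Yue, Wang and Lin [1]. In the last setting one observes

$$\mathcal P_Q(\mathcal X),\qquad \mathcal X=\mathcal L_0+\mathcal S_0,$$

where $Q$ is a random subspace, $\mathcal L_0$ has low tubal rank and $\mathcal S_0$ is sparse.

These recovery guarantees assume that $\mathcal L_0$ is incoherent. Some such condition is needed to tell the two components apart. A compressive sensor, however, is first of all asked to return the data $\mathcal X$. Recovering a purely low-rank or purely sparse array from random measurements needs no incoherence. We ask whether the same is true of their sum, in polynomial time.

The obstacle is cancellation. The matrix

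$$L_0=\begin{pmatrix}M&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T/M\end{pmatrix}$$

has rank one, and a single error can remove its corner. The sum then stays bounded as $M\to\infty$, while both components diverge. In general the set of low-rank plus sparse matrices is not even closed [7]. The proofs in [1], [3] start from a dual certificate for the fully observed problem, and here no such certificate need exist.

We show that cancellation can be confined to a small set of entries. This leads to an algorithm that alternates a compressive PCP program with a rounding step and halves the error in every round.

### A. Related Work

*1) Compressive principal component pursuit.* The main theorem of [1] uses $O((\rho n^2n_3+nn_3r)\log^2(nn_3))$ measurements for a fixed incoherent $\mathcal L_0$ and errors with random support and signs. It extends the matrix result of [3]. A greedy method was proposed in [8].

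The closest worst-case result is due to Tanner and Vary [6]. They recover $n\times n$ matrices with $s$ arbitrary errors from $O((rn+s)\log(n^2/s))$ measurements, provided that the incoherence parameter satisfies $\mu<n/(r\sqrt s)$. Agarwal, Negahban and Wainwright [9] replace incoherence by a bound on the entries of $L_0$, at the price of an error that persists without noise.

*2) Worst-case low-rank approximation.* Given a fully observed matrix of rank $r$ with $s$ errors, Bringmann, Kolev and Woodruff [10] find a matrix of rank $O(r\log n)$ that differs from it in $O(r^2s\log n)$ entries. Their method of sampling columns and recursing on those not yet explained follows [11]. Kelner, Li, Liu, Sidford and Tian [12] complete most rows and columns of a low-rank matrix without incoherence. Our rounding step uses these ideas, together with skeleton approximation [16] and ridge leverage scores [17].

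*3) Other tools.* Lemma C.1 is the reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford [13]. A related rescaling is used for sparse regression in [14]. Approximate projections in compressed sensing are studied in [15]. Our treatment of single tubes combines the uncertainty principle [18] with hard thresholding [19].

### B. Organization of the Paper

Section 2 fixes notation and Section 3 states the main theorem. Section 4 derives it from four statements, which are proved in the appendices. Section 5 treats the running time and the dependence on the rank. Section 6 concludes.

## 2. NOTATIONS AND PRELIMINARIES

Tensors lie in $\mathbb R^{n_1\times n_2\times n_3}$, and

$$n=\max(n_1,n_2),\qquad N=n_1n_2n_3,\qquad \ell=\lceil\log_2N\rceil+1 .$$

The letters $C,c$ denote positive numerical constants. We write $x\lesssim y$ for $x\le C\ell^Cy$. The spectral, nuclear, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For vectors, $\|\cdot\|$ is the Euclidean norm. The number of nonzero entries is $\|\cdot\|_0$. A *tube* is a vector $\mathcal X(i,j,:)$. A *rectangle* is a product $A\times B$ of a set of rows and a set of columns, and its area is $|A||B|$.

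**Definition 2.1** (Tubal rank). Apply the discrete Fourier transform to every tube of $\mathcal X$. The largest rank of a frontal slice of the result is $\operatorname{rank}_t(\mathcal X)$.

**Definition 2.2** (Real Fourier slices). Expand every tube of $\mathcal X$ in the real orthonormal basis of discrete sines and cosines. The matrix of $k$-th coefficients is denoted by $\tilde X^{(k)}$.

This change of basis is an isometry, and the basis vectors have entries of modulus at most $\sqrt{2/n_3}$. Each $\tilde X^{(k)}$ is a multiple of the real or imaginary part of a Fourier slice. Hence its rank is at most $2\operatorname{rank}_t(\mathcal X)$.

**Definition 2.3** (PCP norm). We set

$$\|\mathcal H\|_\diamond=\min_{\mathcal H=\mathcal L+\mathcal S+\mathcal F}\ \sqrt n\sum_k\|\tilde L^{(k)}\|_*+\sqrt\ell\,\|\mathcal S\|_1+\sqrt\ell\sum_k\|\tilde F^{(k)}\|_1 .$$

This is an objective of the multi-component type considered in [1], [3]. The third component, which is sparse in the Fourier domain, will absorb the cancellations.

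## 3. MAIN RESULT

For a subspace $Q$ of dimension $m$, let $\Phi=\sqrt{N/m}\,\mathcal P_Q$.

**Theorem 3.1.** *There are numerical constants $C,c>0$ and a randomized algorithm with the following property. Let $1\le r\le\min(n_1,n_2)$ and $s,t\ge1$. Fix one of the conditions below, with its value of $d$.*

*(a) $\mathcal S_0$ has at most $s$ nonzero tubes, and*
$$d=rn_3(n+s).$$

*(b) $\mathcal S_0$ has at most $s$ nonzero tubes, at most $t$ of them in any horizontal or lateral slice, and*
$$d=n_3(rn+s+r^2t^2).$$

*(c) $\mathcal S_0$ is supported in a random set that contains each entry independently with probability $\rho\le c/(rn_3\ell^2)$, and*
$$d=rnn_3+\rho N.$$

*Let $\mathfrak M$ be the set of all sums $\mathcal L_0+\mathcal S_0$ in which $\operatorname{rank}_t(\mathcal L_0)\le r$ and $\mathcal S_0$ satisfies this condition. Let $Q$ be Haar distributed, of dimension*

$$m\ge C\ell^C d .$$

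*Outside an event of probability $2e^{-m/128}$ in $Q$, and in case (c) an event of probability $3N^{-10}$ in the random set, the following holds for all $\mathcal X\in\mathfrak M$ and all tensors $\mathcal E$.*

*Given $\Phi$, the data $\mathcal Y=\Phi\mathcal X+\mathcal E$, the numerical parameters of the class, an integer $T\ge1$ and $\beta\in(0,1)$, the algorithm performs $\operatorname{poly}(N,T,\log(1/\beta))$ arithmetic operations. With probability at least $1-\beta$ over its own random choices, it returns $\hat{\mathcal X}$ with*

$$\|\hat{\mathcal X}-\mathcal X\|_F\le240\|\mathcal E\|_F+35\cdot2^{-T}\|\mathcal Y\|_F. \tag{1}$$

The number of measurements does not depend on the accuracy or on the size and conditioning of the components. The algorithm is told neither the support nor the noise level. In case (c), both $\mathcal L_0$ and the error values may depend on the random set and on $Q$.

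*Optimality.* The class $\mathfrak M$ contains a linear space of dimension $rnn_3$, consisting of the tensors supported on $r$ fixed horizontal or lateral slices. It also contains all tensors with a fixed admissible support. No method can use fewer measurements than these dimensions. So, up to logarithms:

- (c) is optimal throughout its range;
- (a) is optimal if $r\lesssim1$ or $s\lesssim n$;
- (b) is optimal for $n_1=n_2$ and $s=tn$ if $r^2s\le n^2$.

The last inequality is already forced by the hypothesis of [6], because $\mu\ge1$.

*Comparison with [1].* In case (c), $d$ is the count that appears in [1], now without incoherence or random signs. The two theorems do not contain each other. For incoherent $\mathcal L_0$, the theorem of [1] allows $\rho rn_3$ to be large and has a much smaller logarithmic factor.

## 4. PROOF OF THE MAIN RESULT

In [1], [3], a certificate for the fully observed problem is upgraded to one for the compressive problem. Here the object to be upgraded is a procedure that acts on a fully observed approximation of $\mathcal X$.

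### A. The Measurement Inequality

We use only one property of $Q$.

**Lemma 4.1.** *If $\ell\le n$ and $m\ge3$, then with probability at least $1-2e^{-m/128}$,*

$$\|\mathcal H\|_F\le\max\Big\{6\|\Phi\mathcal H\|_F,\ \frac{60}{\sqrt m}\|\mathcal H\|_\diamond\Big\}\quad\text{for all }\mathcal H. \tag{2}$$

The proof is in Appendix A.

### B. Upgrade

**Definition 4.1.** A *$(\Gamma,\beta)$-rounding* for a set $\mathfrak M$, where $\beta<1$, is a randomized map $(\mathcal Z,\delta)\mapsto\mathcal X'$ with two properties. It returns $0$ when $\mathcal Z=0$. For each $\mathcal X\in\mathfrak M$ with $\|\mathcal Z-\mathcal X\|_F\le\delta$, it satisfies $\|\mathcal X-\mathcal X'\|_\diamond\le\Gamma\delta$ with probability at least $1-\beta$.

A rounding may increase the Frobenius error. Its purpose is to give that error a structure which the convex program can exploit.

**Algorithm 1.** If $\mathcal Y=0$, return $0$. Otherwise set $\mathcal Z_0=0$ and $\delta_i=7\cdot2^{-i}\|\mathcal Y\|_F$. For $i=0,\dots,T-1$:

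1. Round $(\mathcal Z_i,\delta_i)$ to obtain $\mathcal X'$.
2. Find a feasible point $\hat{\mathcal H}$, with value within $\delta_i/24$ of the optimum, of
$$\min\|\Phi(\mathcal X'+\mathcal H)-\mathcal Y\|_F\quad\text{s.t.}\quad\|\mathcal H\|_\diamond\le\Gamma\delta_i .$$
3. Set $\mathcal Z_{i+1}=\mathcal X'+\hat{\mathcal H}$. If $\|\mathcal Z_{i+1}-\mathcal Z_i\|_F>2\delta_i$, stop and return $\mathcal Z_i$.

If the loop finishes, return $\mathcal Z_T$.

**Theorem 4.1** (Upgrade). *Suppose that $\mathfrak M$ has a $(\Gamma,\beta/T)$-rounding, that (2) holds, and that $m\ge(240\Gamma)^2$. Then for each $\mathcal X\in\mathfrak M$ and each $\mathcal E$, Algorithm 1 satisfies (1) with probability at least $1-\beta$.*

The proof is in Appendix B.

### C. Rounding

Put

$$k_1=2000r,\qquad k_2=11000\,\ell^2k_1,\qquad K=320k_2 .$$

We identify a set $\Omega$ of matrix positions with its indicator matrix. All three cases of Theorem 3.1 will reduce to the hypothesis

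$$|\Omega|\le s,\qquad\|\Omega-\pi\mathbf 1\mathbf 1^T\|\le\lambda,\qquad0\le\pi\le\frac1{2K}, \tag{3}$$

where $s,\lambda\ge1$ and $\pi$ are known. Write $\omega=\min(rs,r^2\lambda^2)$.

The next proposition is the main step. It estimates an arbitrary low-rank matrix stably outside a small exceptional set.

**Proposition 4.1.** *Let $Z=L+S+E\in\mathbb R^{n_1\times n_2}$, where $\operatorname{rank}L\le r$ and $S$ vanishes outside a set $\Omega$ satisfying (3). Let $\eta>0$ and $\varepsilon^2=\|E\|_F^2+\eta^2$. Given $Z,r,s,\pi,\lambda,\eta$ and an integer $u\ge1$, a randomized procedure returns $\hat L$ with $\operatorname{rank}\hat L\lesssim r$ such that, with probability at least $1-\ell^22^{-u}$,*

$$L-\hat L=L'+F,\qquad\operatorname{rank}L'\lesssim r,\qquad\|L'\|_F\lesssim\varepsilon,\qquad\|F\|_0\lesssim rn+\omega .$$

*It returns $0$ if $Z=0$.*

We will apply this to each real Fourier slice. What remains is a sum of spikes and sinusoids in each tube. Call a vector *$(h,b)$-sparse* if it is a combination of at most $h$ coordinate vectors and at most $b$ real Fourier basis vectors.

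**Proposition 4.2.** *Let $h,\sigma\ge1$, $\nu>0$ and $\|\mathcal W-\mathcal W_0\|_F\le\nu$. Suppose there are integers $0\le b_{ij}\le n_3$ with $\sum b_{ij}\le\sigma$ such that $\mathcal W_0(i,j,:)$ is $(h,b_{ij})$-sparse, and is zero when $b_{ij}=0$. Given $\mathcal W,h,\sigma,\nu$, a deterministic procedure returns $\hat{\mathcal W}$ with*

$$\|\mathcal W_0-\hat{\mathcal W}\|_\diamond\le C\sqrt{\ell h\sigma}\,\nu .$$

*It returns $0$ if $\mathcal W=0$.*

These propositions are proved in Appendices C and D.

### D. Proof of Theorem 3.1

*Proof.* Replacing $r$ by $2r$ changes only constants, so we assume that every $\tilde L_0^{(k)}$ has rank at most $r$. Put $h=11\ell$.

**(i) The support.** We claim that in each case the nonzero tubes of $\mathcal S_0$ lie in a set $\Omega$ satisfying (3), that at most $s'$ of them have more than $h$ nonzero entries, and that

$$n_3(rn+\omega+s')+s\lesssim d. \tag{4}$$

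In case (a), take $\pi=0$, $\lambda=\sqrt s$ and $s'=s$. In case (b), take $\pi=0$, $\lambda=t$ and $s'=s$. Here we use that a nonnegative matrix with row and column sums at most $t$ has norm at most $t$.

In case (c), let $\Omega$ mark the tubes that meet the random set. Its entries are independent with mean $\pi=1-(1-\rho)^{n_3}\le\rho n_3$, and $\pi\le1/(2K)$ if $c$ is small. By the scalar and matrix Bernstein inequalities [21], each of

$$|\Omega|\le s:=2\rho N+C\ell,\qquad\|\Omega-\pi\mathbf 1\mathbf 1^T\|\le\lambda:=C(\sqrt{\pi n\ell}+\ell)$$

fails with probability at most $N^{-10}$. The probability that some tube contains $h$ points of the random set is at most $N(\rho n_3)^h\le N^{-10}$. So we take $s'=0$. Finally $\omega\le r^2\lambda^2\lesssim r^2\pi n+r^2\lesssim rn$, which gives (4).

**(ii) The low-rank part.** Let $\|\mathcal Z-\mathcal X\|_F\le\delta$. Replace the entries of the slices $\tilde Z^{(k)}$ by the nearest multiples of $\delta/\sqrt N$. This serves only to control the running time, and afterwards $\|\mathcal Z-\mathcal X\|_F\le2\delta$.

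Apply Proposition 4.1 to each slice with $\eta=\delta/\sqrt{n_3}$ and $u=\lceil\log_2(Tn_3\ell^2/\beta)\rceil$. The corresponding quantities $\varepsilon_k$ satisfy $\sum_k\varepsilon_k^2\le5\delta^2$. With probability at least $1-\beta/T$ we obtain $\hat{\mathcal L}$ with $\mathcal L_0-\hat{\mathcal L}=\mathcal L'+\mathcal F$, where

$$\|\mathcal L'\|_F\lesssim\delta,\qquad\sum_k\|\tilde F^{(k)}\|_0\lesssim n_3(rn+\omega),$$

$$\|\mathcal L'\|_\diamond\lesssim\sqrt{nr}\sum_k\varepsilon_k\lesssim\sqrt{rnn_3}\,\delta .$$

**(iii) The sparse part.** Put $\mathcal W=\mathcal Z-\hat{\mathcal L}$ and $\mathcal W_0=\mathcal S_0+\mathcal F$. Their difference is $\mathcal L'+(\mathcal Z-\mathcal X)$, which has Frobenius norm $\lesssim\delta$.

Set $b_{ij}=n_3$ if the tube $\mathcal S_0(i,j,:)$ has more than $h$ nonzero entries. Otherwise set

$$b_{ij}=\min\big(n_3,\ \Omega_{ij}+\#\{k:\tilde F^{(k)}_{ij}\ne0\}\big).$$

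By (4), $\sum b_{ij}\lesssim d$. Apply Proposition 4.2 with these explicit bounds as $\nu$ and $\sigma$, and return $\mathcal X'=\hat{\mathcal L}+\hat{\mathcal W}$. Then

$$\|\mathcal X-\mathcal X'\|_\diamond\le\|\mathcal L'\|_\diamond+\|\mathcal W_0-\hat{\mathcal W}\|_\diamond\lesssim\sqrt d\,\delta .$$

The input $\mathcal Z=0$ gives $\mathcal X'=0$. We have therefore built a $(\Gamma,\beta/T)$-rounding with $\Gamma\lesssim\sqrt d$.

**(iv) Conclusion.** For large $C$, the hypothesis on $m$ gives $m\ge(240\Gamma)^2$. It also gives $nn_3\ell\le m\le N$, so $\ell\le n$. Lemma 4.1 and Theorem 4.1 now yield (1). The operation count is verified in Section 5.A. $\square$

## 5. COMPUTATIONAL ASPECTS

### A. Running Time

The constants in our analysis are not suited to computation, and we report no experiments.

The stopping test ensures $\|\mathcal Z_i\|_F\le4\delta_0=2^{i+2}\delta_i$ for every iterate that is rounded. In units of $\delta_i/\sqrt N$, the matrices passed to Proposition 4.1 therefore have integer entries with $O(T+\ell)$ bits. Their pseudoinverses, and hence the fitted matrices, have entries of polynomial bit length. The procedures in Appendices C and D depend only logarithmically on the size of these entries, so they take $\operatorname{poly}(N,T,u)$ operations.

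Step 2 minimizes a convex quadratic over the convex hull of scaled rank-one slices and single entries in two bases. This set has diameter at most $2\Gamma\delta_i\le\sqrt N\delta_i$, and $\|\Phi\|\le\sqrt N$. The conditional gradient method reaches squared accuracy $(\delta_i/24)^2$ in $\operatorname{poly}(N)$ iterations [22]. Each iteration needs a largest entry and approximate leading singular vectors.

We cap the work of every subroutine at these bounds. The cap has no effect in the successful rounds whose accuracy is used in Appendix B.

### B. The Factor $r$ in Case (a)

Let $n_3=1$ and $n_1=n_2=n$, and fix $0<\gamma<1$. There are two obstacles to replacing $rn+rs$ by $d_\gamma=rn+r^{1-\gamma}s$. Neither is a hardness theorem.

First, no rounding for the norm $\|\cdot\|_\diamond$ can have $\Gamma\lesssim\sqrt{d_\gamma}$. By (5) below, it would give $\|X\|_\diamond\lesssim\sqrt{d_\gamma}\|X\|_F$ on $\mathfrak M$. Alman and Williams [24] show that for every small $\epsilon>0$ there is $f>0$ such that the Walsh–Hadamard matrix $W$ of large order $n$ is a matrix of rank at most $n^{1-f}$ plus one with at most $n^{1+\epsilon}$ nonzero entries. For $\epsilon<\gamma$, these parameters make $d_\gamma$ polynomially smaller than $n^2$. But the dual norm of $W$ is $1$, so $\|W\|_\diamond\ge n^2=n\|W\|_F$.

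Second, suppose that any efficient algorithm achieved relative error $1/10$ from $d_\gamma\log^Cn$ measurements. Take $r=n/\log^{C+1}n$ and $s=n^{1+\gamma/2}$, so that $m\le n^2/2$. Given a matrix, measure it, decode, and accept if the relative error is at most $1/10$.

Every matrix in $\mathfrak M$ is accepted with high probability. A Gaussian matrix is rejected with high probability, because its component in $Q^\perp$ is independent of the decoder's input. We would obtain an efficient randomized certificate of the rigidity of random matrices at these parameters. The classical rigidity arguments stop at $s$ of order $(n^2/r)\log(n/r)$ [25], and we know of no efficient certificate that goes polynomially further.

## 6. CONCLUSION

In the regimes of Theorem 3.1, incoherence is not needed to recover a low-rank plus sparse tensor efficiently and stably from compressive measurements. Once the sum has been recovered, any decomposition method for fully observed data can be applied to it. Even without further assumptions, Proposition 4.1 estimates each real Fourier slice of $\mathcal L_0$ outside $\lesssim rn+\omega$ entries.

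We do not know whether case (c) extends to $\rho rn_3\gg1$, or whether a single efficiently solvable convex program has the same guarantees.

## APPENDIX A
## PROOF OF LEMMA 4.1

The norm dual to $\|\cdot\|_\diamond$ is

$$\max\Big\{\max_k\frac{\|\tilde G^{(k)}\|}{\sqrt n},\ \frac{\|\mathcal G\|_\infty}{\sqrt\ell},\ \max_k\frac{\|\tilde G^{(k)}\|_\infty}{\sqrt\ell}\Big\}.$$

Let $\mathcal G$ be standard Gaussian. Then $\mathbb E\max_k\|\tilde G^{(k)}\|\le2\sqrt n+\sqrt{2\ln n_3}$, and each of the two largest-entry terms has expectation at most $\sqrt{2\ln(2N)}$ before normalization. Since $\ell\le n$, the dual norm has expectation at most $2+3\sqrt2<7$. Hence

$$\mathfrak K=\{\mathcal H:\|\mathcal H\|_F=1,\ \|\mathcal H\|_\diamond\le\sqrt m/60\}$$

has Gaussian width $w(\mathfrak K)\le\sqrt m/8$.

Realize $Q$ as the row space of an $m\times N$ standard Gaussian matrix $G$. Gordon's theorem [20] states that

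$$\inf_{\mathcal H\in\mathfrak K}\|G\mathcal H\|\ge\sqrt{m-1}-w(\mathfrak K)-x$$

with probability at least $1-e^{-x^2/2}$. For $x=\sqrt m/8$, the right side is at least $\sqrt m/2$.

With probability at least $1-e^{-N/2}$ we also have $\|G\|\le3\sqrt N$, and then $\|G\mathcal H\|\le3\sqrt m\|\Phi\mathcal H\|_F$. Thus $\|\Phi\mathcal H\|_F\ge1/6$ on $\mathfrak K$, and (2) follows by homogeneity. $\square$

## APPENDIX B
## PROOF OF THEOREM 4.1

**(i) Initialization.** For $\mathcal X\ne0$, apply Definition 4.1 with $\mathcal Z=0$ and $\delta=\|\mathcal X\|_F$. This gives

$$\|\mathcal X\|_\diamond\le\Gamma\|\mathcal X\|_F. \tag{5}$$

Since $60\Gamma/\sqrt m\le1/4$, inequality (2) implies

$$\|\mathcal X\|_F\le6\|\Phi\mathcal X\|_F\le6\|\mathcal Y\|_F+6\|\mathcal E\|_F. \tag{6}$$

This settles the case $\mathcal Y=0$. Otherwise, (6) shows that $\|\mathcal X\|_F\le\max(\delta_0,48\|\mathcal E\|_F)$.

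**(ii) Contraction.** Suppose that $\|\mathcal Z_i-\mathcal X\|_F\le\delta_i$, that $\delta_i\ge48\|\mathcal E\|_F$, and that the rounding succeeds. Then $\mathcal X-\mathcal X'$ is feasible in step 2 and has value $\|\mathcal E\|_F$. So $\Delta=\mathcal Z_{i+1}-\mathcal X$ satisfies

$$\|\Phi\Delta\|_F\le2\|\mathcal E\|_F+\frac{\delta_i}{24}\le\frac{\delta_i}{12},\qquad\|\Delta\|_\diamond\le2\Gamma\delta_i .$$

By (2), $\|\Delta\|_F\le\delta_{i+1}$. In particular $\|\mathcal Z_{i+1}-\mathcal Z_i\|_F\le\frac32\delta_i$, and the algorithm does not stop in this round.

**(iii) Termination.** Let $i_*$ be the first index with $\delta_{i_*}<48\|\mathcal E\|_F$, or $T$ if that is smaller. Put $\bar\delta=\max(48\|\mathcal E\|_F,\delta_T)$. By (i) and (ii), with probability at least $1-\beta$ the algorithm reaches $\mathcal Z_{i_*}$ and $\|\mathcal Z_{i_*}-\mathcal X\|_F\le\bar\delta$.

Whatever happens later, the stopping test keeps the output within $\sum_{i\ge i_*}2\delta_i\le4\bar\delta$ of $\mathcal Z_{i_*}$. The final error is at most $5\bar\delta$, which proves (1). $\square$

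## APPENDIX C
## PROOF OF PROPOSITION 4.1

Define

$$g(x)=\min(s,\pi x+\lambda\sqrt x),\qquad D=Kn+\min(Ks,4K^2\lambda^2).$$

Then $D\lesssim rn+\omega$. Call a set of positions *$\kappa$-spread* if it has at most $\kappa g(x)$ elements in every rectangle of area $x$. By (3), $\Omega$ is $1$-spread.

Call a rectangle *small* if its area is less than $D$, and *large* otherwise. A large $a\times b$ rectangle satisfies

$$a,b\ge K,\qquad g(ab)\le ab/K. \tag{7}$$

We need five lemmas. The first three show that cancellation is confined to a few small rectangles.

**Lemma C.1** ([13]). *Let $V\subset\mathbb R^a$ be a subspace of dimension at most $k$, and let $\tau>0$. There are weights $w_i\in[0,1]$, at most $k/\tau$ of them different from $1$, such that*

$$w_iv_i^2\le\tau\sum_lw_lv_l^2\quad\text{for all }v\in V\text{ and all }i.$$

*Proof.* Assume $V\ne0$, and let the columns of $U$ be a basis of $V$. For $0<\zeta<1$, minimize

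$$\log\det(U^T\operatorname{diag}(w)U)-\tau\sum_i\log w_i$$

over $[\zeta,1]^a$. The derivative with respect to $\log w_i$ is $\alpha_i-\tau$, where

$$\alpha_i=\max_{0\ne v\in V}\frac{w_iv_i^2}{\sum_lw_lv_l^2},\qquad\sum_i\alpha_i=\dim V.$$

At a minimizer, $w_i<1$ implies $\alpha_i\ge\tau$, so there are at most $k/\tau$ such indices. Also, $w_i>\zeta$ implies $\alpha_i\le\tau$. Hence $w_iv_i^2\le\tau\sum_lw_lv_l^2+\zeta v_i^2$ for every $i$. Any limit point of the minimizers as $\zeta\to0$ has the stated properties. $\square$

**Lemma C.2** (Peeling). *Suppose a rule assigns to each large rectangle $A\times B$ a subrectangle $A'\times B'$, called its core, with*

$$|A\setminus A'|\le\frac{|A|}{2\ell},\qquad|B\setminus B'|\le\frac{|B|}2 .$$

*With at most $\ell^2$ applications of the rule, any rectangle can be partitioned into at most $\ell^2$ subrectangles of cores and at most $\ell$ small rectangles.*

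*Proof.* Begin a phase with the current row set $A$ and with all columns as $B$. While $A\times B$ is large, apply the rule, set aside the column group $B'$, mark the rows of $A\setminus A'$, and replace $B$ by $B\setminus B'$. Any columns left at the end form one more group.

Since $|B|$ is at least halved each time, the rule is applied at most $\ell$ times. So at most half of the rows are marked. Add to the partition the product of the unmarked rows with each column group. These products lie in cores, except possibly the last, which is small. Start the next phase with the marked rows. There are at most $\ell$ phases. $\square$

**Lemma C.3** (Confinement of cancellation). *Let $M$ be a matrix on a rectangle, with rank at most $k=11k_1$. Let $\Theta$ be $9$-spread, and suppose that the entries of $M$ outside $\Theta$ have Euclidean norm at most $\xi$. Then $M=M'+M''$ with*

$$\operatorname{rank}M'\le k\ell^2,\qquad\|M'\|_F\le\sqrt2\,\ell\xi,\qquad\|M''\|_0\le\ell D .$$

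*Proof.* Consider a large $a\times b$ subrectangle $A\times B$. By (7), it contains at most $9ab/K$ elements of $\Theta$. Let $B'$ consist of the columns that contain at most $t_0=18a/K$ of them. Then $|B\setminus B'|\le b/2$.

Apply Lemma C.1 to the column space of $M_{A,B}$ with $\tau=1/(2t_0)$, and let $A'=\{i:w_i=1\}$. Then $|A\setminus A'|\le36ka/K\le a/(2\ell)$.

Let $v=M_{A,j}$ with $j\in B'$. The positions in $\Theta$ carry at most half of $\sum_iw_iv_i^2$. Therefore

$$\sum_{i\in A'}v_i^2\le\sum_iw_iv_i^2\le2\sum_{i:(i,j)\notin\Theta}v_i^2 .$$

Summing over $j$ gives $\|M_{A',B'}\|_F^2\le2\xi^2$.

Use this rule in Lemma C.2. Let $M''$ be the restriction of $M$ to the small rectangles, and let $M'$ be the rest. Then $M'$ consists of at most $\ell^2$ disjoint submatrices, each of rank at most $k$ and squared norm at most $2\xi^2$. $\square$

The next two lemmas show how to fit most of a large rectangle.

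**Lemma C.4.** *Let $Y=L+E$ with $\operatorname{rank}L\le r$. Let $d_j$ be the distance from column $j$ of $Y$ to the span of its other columns. For every $\Lambda>0$,*

$$\sum_j\min(d_j^2,\Lambda)\le2r\Lambda+2\|E\|_F^2 .$$

*Proof.* Let $R=(Y^TY+\Lambda I)^{-1}$. Then

$$1/R_{jj}=\min\{\|Yx\|^2+\Lambda\|x\|^2:x_j=1\}\ge d_j^2+\Lambda .$$

Writing $\sigma_i$ for the singular values of $Y$, we get

$$\sum_j\frac{d_j^2}{d_j^2+\Lambda}\le\operatorname{tr}(I-\Lambda R)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\Lambda}\le r+\frac{\|E\|_F^2}\Lambda .$$

The last step uses $\sum_{i>r}\sigma_i^2\le\|E\|_F^2$. Finally, $\min(d_j^2,\Lambda)\le2\Lambda d_j^2/(d_j^2+\Lambda)$. $\square$

**Lemma C.5.** *Restrict $Z=L+S+E$ to a large $a\times b$ rectangle. Sample rows $I$ and columns $J$ by independent trials with probabilities $p=k_2/a$ and $q=k_1/b$. Put*

$$P=Z_{:,J}\,Z_{I,J}^+\,Z_{I,:},$$

*where $+$ denotes the pseudoinverse. With probability at least $1/2$, we have $|J|\le10k_1$, and there are at most $a/(16\ell)$ rows and $b/16$ columns whose deletion leaves*

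$$\sum_{(i,j)\notin\Omega}(Z_{ij}-P_{ij})^2\le240\,\varepsilon^2 .$$

*Proof.* By (7), $p,q<1$ and the rectangle contains at most $ab/K$ elements of $\Omega$. We use five events, each of which fails with probability at most $1/10$.

**(i) Contaminated rows and columns.** Let $G$ be the set of columns $j$ for which $I\times\{j\}$ avoids $\Omega$. Markov's inequality gives three of the events:

- $|J|\le10k_1$;
- at most $10qab/K\le a/(32\ell)$ rows $i$ have an element of $\Omega$ in $\{i\}\times J$;
- at most $10pab/K=b/32$ columns lie outside $G$.

Delete these rows and columns.

**(ii) Rows of high leverage.** Condition on $J$. Apply Lemma C.1 to the column space $V$ of $Z_{:,J}$ with $\tau=p/(32\ell)$, and let $H=\{i:w_i\ne1\}$. If $|J|\le10k_1$, then $|H|\le320k_1\ell a/k_2\le a/(32\ell)$. Delete the rows in $H$.

The rows $u_i$ of an orthonormal basis matrix for $\operatorname{diag}(w)^{1/2}V$ satisfy $\|u_i\|^2\le\tau$. The matrix $\sum_{i\in I}u_iu_i^T$ has mean $p$ times the identity. By the matrix Chernoff bound [21], its least eigenvalue is below $p/2$ with probability at most $ne^{-p/(8\tau)}=ne^{-4\ell}\le1/10$. Otherwise, for all $v\in V$,

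$$\sum_{i\notin H}v_i^2\le\sum_iw_iv_i^2\le\frac2p\sum_{i\in I}v_i^2. \tag{8}$$

**(iii) Poorly represented columns.** Let $Y=L+E$, and stack $Y$ on top of $p^{-1/2}Y_{I,:}$ to form $\bar Y$. Then $\bar Y=\bar L+\bar E$, with $\operatorname{rank}\bar L\le r$ and $\mathbb E\|\bar E\|_F^2\le2\varepsilon^2$.

For $j\in G$, let $d_j$ be the distance from column $j$ of $\bar Y$ to the span of its columns in $(J\cap G)\setminus\{j\}$. Given $I$, the number $d_j$ is independent of the event $j\in J$. Apply Lemma C.4 to the columns $J\cap G$ with $\Lambda=q\varepsilon^2/r$. We obtain

$$q\,\mathbb E\sum_{j\in G}\min(d_j^2,\Lambda)=\mathbb E\sum_{j\in J\cap G}\min(d_j^2,\Lambda)\le2r\Lambda+4q\varepsilon^2=6q\varepsilon^2 .$$

The fifth event is $\sum_{j\in G}\min(d_j^2,\Lambda)\le60\varepsilon^2$. On it, at most $60r/q\le b/32$ columns have $d_j^2>\Lambda$. Delete them. The remaining columns satisfy $\sum d_j^2\le60\varepsilon^2$.

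**(iv) The error.** Fix a remaining column $j$. There is $x\in\mathbb R^J$, supported on $J\cap G$, such that $e=Y_{:,j}-Y_{:,J}x$ satisfies

$$\|e\|^2+\|e_I\|^2/p=d_j^2 .$$

Since $S$ vanishes on $I\times G$, we have $Z_{I,j}=Z_{I,J}x+e_I$. Put $\hat x=Z_{I,J}^+Z_{I,j}$. Then $Z_{I,J}(\hat x-x)$ is an orthogonal projection of $e_I$. So (8), applied to $v=Z_{:,J}(\hat x-x)$, gives $\sum_{i\notin H}v_i^2\le2\|e_I\|^2/p$.

For a remaining row $i$ with $(i,j)\notin\Omega$, we have $Z_{i,J}=Y_{i,J}$ and $Z_{ij}=Y_{ij}$. Hence $Z_{ij}-P_{ij}=e_i-v_i$. The squared error in column $j$ is at most $2\|e\|^2+4\|e_I\|^2/p\le4d_j^2$. Summing over $j$ completes the proof. $\square$

*Proof of Proposition 4.1.* The rows, columns and positions excluded in Lemma C.5 are unknown. We find substitutes by convex programming.

**(i) One trial.** On a large $a\times b$ rectangle, draw $P$, discarding the trial if $|J|>10k_1$. Take variables $x_i,y_j,z_{ij}$ on the rectangle and $U\in\mathbb R^{n_1\times n_2}$, with all entries in $[0,2]$. Minimize $\sum z_{ij}(Z_{ij}-P_{ij})^2$ subject to

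$$x_i+y_j+U_{ij}+z_{ij}\ge1,\qquad\sum_ix_i\le\frac a{8\ell},\qquad\sum_jy_j\le\frac b8,$$

$$\sum_{i,j}U_{ij}\le2s,\qquad\|U-\pi\mathbf 1\mathbf 1^T\|\le2\lambda .$$

The point $x=y=0$, $z=1$, $U=\Omega$ stays feasible when each coordinate is increased by at most $1/(32\ell n^2)$. So the bounded feasible set contains a cube of inverse polynomial size. The ellipsoid method [23] finds a feasible point within $\eta^2$ of the optimum, in time polynomial in $n$, $\ell$ and $\log(2+\|Z-P\|_F/\eta)$.

Let $A'=\{i:x_i<1/4\}$, $B'=\{j:y_j<1/4\}$ and $\Omega'=\{(i,j):U_{ij}\ge1/4\}$. Then $A'\times B'$ meets the size requirements of Lemma C.2. The sum of $U$ over a rectangle of area $\alpha$ is at most $\min(2s,\pi\alpha+2\lambda\sqrt\alpha)$, so $\Omega'$ is $8$-spread.

On the event of Lemma C.5, the optimum is at most $240\varepsilon^2$. To see this, take $U=\Omega$, let $x,y$ indicate the deleted rows and columns, and let $z$ indicate the positions not yet covered. Every position of $(A'\times B')\setminus\Omega'$ has $z_{ij}\ge1/4$ in the computed solution. Hence

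$$\sum_{(A'\times B')\setminus\Omega'}(Z_{ij}-P_{ij})^2\le4(240\varepsilon^2+\eta^2)\le1000\,\varepsilon^2. \tag{9}$$

**(ii) The estimate.** Run $u$ independent trials and keep the one with the smallest left side in (9). If all are discarded, keep the whole rectangle with $P=0$. Then (9) fails with probability at most $2^{-u}$.

Use this rule in Lemma C.2, with fresh randomness at each application. On each subrectangle of a core, let $\hat L$ equal the corresponding $P$. On the small rectangles, let $\hat L=0$. Then $\operatorname{rank}\hat L\le10k_1\ell^2$, and $Z=0$ gives $\hat L=0$. With probability at least $1-\ell^22^{-u}$, inequality (9) holds on every core.

**(iii) The decomposition.** On a subrectangle of a core, $L-\hat L$ has rank at most $11k_1$. Outside the $9$-spread set $\Omega\cup\Omega'$ it equals $Z-P-E$, which has norm at most $33\varepsilon$ there. Apply Lemma C.3 on each such subrectangle.

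Let $L'$ be the sum of the resulting matrices $M'$. Let $F$ be the sum of the matrices $M''$ and of the restrictions of $L$ to the small rectangles. Then $L-\hat L=L'+F$, and

$$\operatorname{rank}L'\le11k_1\ell^4,\qquad\|L'\|_F\le47\ell^2\varepsilon,\qquad\|F\|_0\le(\ell^3+\ell)D .\qquad\square$$

## APPENDIX D
## PROOF OF PROPOSITION 4.2

An $\alpha\times\alpha'$ submatrix of the real Fourier matrix has Frobenius norm, and hence spectral norm, at most

$$\sqrt{2\alpha\alpha'/n_3}. \tag{10}$$

In particular, suppose $128hb\le n_3$, and let $u+v$ be a $(2h,b)$-sparse representation with spike part $u$ and Fourier part $v$. Then $|\langle u,v\rangle|\le\frac14\|u\|\|v\|$, and so

$$\max(\|u\|,\|v\|)\le2\|u+v\|. \tag{11}$$

**(i) Candidates.** Put $\theta=\nu/\sqrt\sigma$. For a tube $w$ of $\mathcal W$, define $\hat w_b$ for $0\le b\le n_3$ as follows. Set $\hat w_0=0$, and set $\hat w_b=w$ if $128hb>n_3$. For the other values of $b$, start from $u^0=v^0=0$ and iterate

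$$u^{l+1}=T_h(w-v^l),\qquad v^{l+1}=T'_b(w-u^l).$$

Here $T_h$ keeps the $h$ largest entries in modulus, and $T'_b$ keeps the $b$ largest real Fourier coefficients. Stop when $2^l\ge2\|w\|/\theta$, and put $\hat w_b=u^l+v^l$.

**(ii) A good candidate.** Write $w=w_0+z$, where $w_0$ is the tube of $\mathcal W_0$, and let $b_0$ be its parameter $b_{ij}$. Suppose first that $1\le b_0\le n_3/(128h)$, and write $w_0=u+v$ accordingly.

If $x$ is $k$-sparse and $x'$ keeps the $k$ largest entries of $x+y$, then $\|x'-x\|\le2\|y_\Theta\|$, where $\Theta$ is the union of the supports of $x$ and $x'$. Indeed, $x'$ is at least as close as $x$ to $(x+y)_\Theta$.

Apply this in both bases, using (10) with $\alpha=2h$ and $\alpha'=2b_0$. The errors $e_l=\max(\|u^l-u\|,\|v^l-v\|)$ satisfy

$$e_{l+1}\le e_l/2+2\|z\| .$$

By (11), $e_0\le2\|w\|+2\|z\|$. At termination $e_l\le\theta+6\|z\|$, so $\|w-\hat w_{b_0}\|\le13\|z\|+2\theta$. If $b_0=0$ or $128hb_0>n_3$, then $\|w-\hat w_{b_0}\|\le\|z\|$ directly. In all cases,

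$$\|w-\hat w_{b_0}\|^2+\theta^2b_0\le338\|z\|^2+9\theta^2b_0 .$$

**(iii) Selection.** In each tube choose $\hat b$ minimizing $\|w-\hat w_b\|^2+\theta^2b$, and let $\hat w_{\hat b}$ be the tube of $\hat{\mathcal W}$. The input $\mathcal W=0$ gives $\hat{\mathcal W}=0$. Summing over tubes,

$$\|\mathcal W-\hat{\mathcal W}\|_F^2+\theta^2\sum\hat b\le347\nu^2 .$$

Thus $\|\mathcal W_0-\hat{\mathcal W}\|_F\le20\nu$ and $\sum\hat b\le347\sigma$.

Let $\Delta=w_0-\hat w_{\hat b}$ and $b=b_0+\hat b$. There are three cases.

- If $b=0$, then $\Delta=0$.
- If $128hb>n_3$, then $\|\Delta\|_1\le\sqrt{n_3}\|\Delta\|\le12\sqrt{hb}\,\|\Delta\|$.
- Otherwise $\Delta$ is $(2h,b)$-sparse. By (11), the $\ell_1$ norms of its two coefficient vectors add up to at most $2(\sqrt{2h}+\sqrt b)\|\Delta\|\le12\sqrt{hb}\,\|\Delta\|$.

The Cauchy–Schwarz inequality over the tubes now gives

$$\|\mathcal W_0-\hat{\mathcal W}\|_\diamond\le12\sqrt{348\,\ell h\sigma}\cdot20\nu .\qquad\square$$
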